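\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Hk}{\mathcal H}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\be}{\boldsymbol\beta}
\newcommand{\bm}{\boldsymbol\mu}
\newcommand{\av}{\mathbf a}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{From Logarithmic to Optimal Rates:\\ Double-Weighting for Gaussian Kernel Mean Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel mean matching (KMM) corrects a covariate shift by weighting training samples. With the Gaussian kernel and a regression function of finite smoothness $s$, its known error bound decreases only logarithmically with the sample size $n$. Weighting the testing samples too was known to improve the effective sample size by a constant factor. We prove that the improvement is exponential. The error of KMM is at least of order $(\log n)^{-3s}$ for Gaussian instances, even when there is no shift. Tuning the bandwidth and penalizing the weights still leaves a worst-case error of $n^{-s/(s+d)}$ in dimension $d$, up to logarithms. In contrast, double-weighting KMM with a fixed bandwidth balances the two weighted samples at the rate $n^{-s/d}$ on bounded domains, without conditions on densities or nested supports. An iterated version estimates unweighted test means at the optimal conditional rate $n^{-1/2}+n^{-s/d}$ when the density ratio is bounded. It needs no knowledge of $s$, and it also adapts to unbounded ratios and to support mismatch.
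\end{abstract}

\section{Introduction}

Under covariate shift, training and testing instances have different distributions while labels depend on instances in the same way. A standard correction is KMM \citep{Huang}, which weights the training samples so that their mean in a reproducing kernel Hilbert space (RKHS) approaches that of the testing samples. The weights do not use labels, so one set of weights serves many tasks.

The usual kernel is the Gaussian, whose RKHS contains only analytic functions. For regression functions of finite smoothness, \citet{Yu} could bound the error of KMM only by a negative power of $\log n$, and they singled this out as a concern. Their upper bound leaves open whether the slow rate belongs to the method or to its analysis.

\citet{Segovia} introduced double-weighting KMM (DW-KMM), which also weights the testing samples. Their bound on the RKHS discrepancy replaces $n$ by $Dn$, where $D$ is a hyperparameter. Inserted in the argument of \citet{Yu}, it again gives a logarithmic rate. Existing theory therefore does not tell whether the second set of weights changes what can be learned.

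This paper shows that it does. A single testing instance beyond the range of the training instances prevents KMM from resolving fine scales anywhere, including where data are plentiful. Weights on testing samples remove this obstruction. The main contributions are the following.
\begin{itemize}
\item We show that any $m$ features can be balanced \emph{exactly} by bounded double weights. When the density ratio is bounded, only a fraction $O(m\log(2en/m)/n)$ of the testing sample is discarded. No moment or design condition is needed (Theorem~\ref{th:exact}).
\item We deduce the rate $n^{-s/d}$ for the weights that DW-KMM computes, and risk bounds for the resulting classifiers (Theorem~\ref{th:dw} and Corollary~\ref{cor:mrc}).
\item We prove that the logarithmic rate of KMM is real, already for two Gaussian samples. Tuning the bandwidth and penalizing the weights cannot make KMM optimal (Theorems~\ref{th:gauss} and~\ref{th:tuned}).
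\item We iterate DW-KMM to obtain one set of nonnegative weights that is rate optimal for all smoothness levels and all polynomial tails of the density ratio, up to a logarithmic factor when the tail sets the rate (Theorem~\ref{th:adapt} and Corollary~\ref{cor:opt}).
\end{itemize}
In particular, for Gaussian instances and a fixed bandwidth, accuracy $\delta$ requires $\exp(\Omega(\delta^{-1/(3s)}))$ samples with KMM and polynomially many with double-weighting.

\textbf{Notations.} Bold letters are vectors, $\bar v$ is the average of the components of $\mathbf v$, and $\preceq$ is the component-wise order. The Euclidean norm is $|\cdot|$. The H\"older ball $\F_s$ consists of the functions on $\R^d$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $1$, those of the top order being $(s-\lceil s\rceil+1)$-H\"older with constant $1$. The dimension is fixed. Positive constants $c$ may change from line to line, and depend only on $s$, $d$ and any parameters declared fixed.

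\section{Preliminaries}

This section fixes the setting and recalls the methods to be compared.

\textbf{Setup.} The training samples $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d., with instances distributed as $P$ on $\R^d$. The testing instances $x_{n+1},\dots,x_{n+t}$ are i.i.d.\ from $Q$, independently of the training samples, and $t\ge n\ge2$. The empirical distributions are $P_n$ and $Q_t$, and $L=\max(1,\max_i|x_i|)$.

\textbf{Covariate shift.} The label conditional is common to training and testing. We write $f^*(x)=\E\{f(x,y)\mid x\}$ for the regression function of $f$. If $p,q$ are densities of $P,Q$ with respect to $P+Q$, the \emph{mismatch at level $C$} is
\[
\eps(C)=\int (q-Cp)_+\,d(P+Q).
\]
It vanishes when $q/p\le C$. As $C\to\infty$, it decreases to the mass of the part of $Q$ that is singular to $P$.

\subsection{Kernel mean matching with one and two sets of weights}

Let $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$, with RKHS $\Hk$ and feature map $K$. Weights $\al\in\R^t$ and $\be\in\R^n$ define the signed measure
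\[
\zeta=\frac1t\sum_{j=1}^t\alpha_j\delta_{x_{n+j}}-\frac1n\sum_{i=1}^n\beta_i\delta_{x_i}.
\]
Their \emph{discrepancy} and \emph{imbalance} are
\[
\Delta(\al,\be)=\Big\|\int K\,d\zeta\Big\|_{\Hk},\qquad
I_s(\al,\be)=\sup_{f\in\F_s}\Big|\int f\,d\zeta\Big|.
\]
Given the instances, the imbalance is the worst-case bias of the weighted training average as an estimate of the weighted testing average. We say that the weights \emph{balance} a space $V$ of functions if $\int g\,d\zeta=0$ for all $g\in V$.

For a tolerance $\xi\in[0,1]$, DW-KMM solves
\begin{equation}\label{eq:dw}
\min_{\al,\be}\ \Delta(\al,\be)^2\quad\text{s.t.}\quad
\mathbf 0\preceq\al\preceq\one,\quad \mathbf 0\preceq\be\preceq C\one,\quad
|\bar\alpha-\bar\beta|\le\xi,\quad |\al-\one|^2\le\rho t .
\end{equation}
In the notation of \citet{Segovia}, $C=B/\sqrt D$ and $\rho=(1-1/\sqrt D)^2$. We treat $C$ and $\rho$ as free parameters. Conventional KMM is the case $\rho=0$, in which $\al=\one$.

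\subsection{Main existing results}

\textbf{Kernel methods.} \citet{Huang}, \citet{Yu} and \citet{Segovia} evaluate the discrepancy at population weights, which gives $\Delta=O(n^{-1/2})$. \citet{Laghuvarapu} use a variant of \eqref{eq:dw} for conformal prediction, with bounds in terms of the discrepancy and an approximation error. For regression, \citet{Lin} obtain optimal rates with a fixed Gaussian bandwidth. We borrow their approximation by a Gaussian times a polynomial. The conditional worst-case criterion used here is standard for balancing weights \citep{Kallus}.

\textbf{Exact balance and trimming.} Retaining as many samples as possible subject to balance is the idea of cardinality matching \citep{Zubizarreta}. The duality of such problems with the hinge loss is known \citep{Bennett,Tarr}. \citet{Neumayer} obtain exact positive quadrature from random nodes, but they sample the nodes from a density tailored to the function space, which is not possible under covariate shift. \citet{Chandrasekaran} filter testing samples and use multiplicative moment bounds, because filtering them alone cannot in general match moments. That trimming can speed up empirical convergence is known for optimal transport \citep{delBarrio}.

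\section{Rates for Double-Weighting under General Covariate Shift}\label{sec:dw}

This section first shows that exact balance costs little mass. It then derives rates for DW-KMM and risk bounds for the associated classifiers. We take $\sigma=1$; any other fixed bandwidth is covered by rescaling.

\subsection{Exact balance}

For $1\le m\le n$ and $C\ge4$, define
\[
G(m)=m\log\frac{2en}{m},\qquad
\theta(C,m)=\Big(\sqrt{\eps(C/4)}+3\sqrt{C\,G(m)/n}\Big)^2 .
\]

\begin{theorem}\label{th:exact}
Let $P,Q$ be arbitrary and $C\ge 4$. Let $V$ be a space of measurable functions that contains the constants and has dimension at most $m\le n$. With probability at least $1-2/n$, for every $\av\in[0,1]^t$ there are weights that balance $V$ and satisfy
\[
\mathbf 0\preceq\al\preceq\av,\qquad \mathbf 0\preceq\be\preceq C\one,\qquad \bar\alpha\ge\bar a-\theta(C,m).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:dw}. \end{proof}

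\textbf{Remarks.} The functions in $V$ need not be bounded or integrable. A loss of order $m/n$ is unavoidable even if $P=Q$. Indeed, let $P$ have $m-1$ atoms of mass $1/n$ whose indicators belong to $V$. Testing instances at atoms missed by the training sample must receive weight zero, and their expected fraction is at least $(m-1)/(4n)$. In particular, exact balance with $\al=\one$ is in general impossible.

\subsection{Rates for DW-KMM}

We apply Theorem~\ref{th:exact} to the space $V_\nu$ spanned by the constants and by the products of $e^{-|x|^2/2}$ with monomials of degree less than $\nu$. Its dimension is at most $2\nu^d$.

\begin{theorem}\label{th:dw}
Let $P,Q$ be arbitrary and $C\ge4$. Let the integer $\nu\ge1$ satisfy $2\nu^d\le n$ and $\theta(C,2\nu^d)\le\rho$. With probability at least $1-2/n$, every solution of \eqref{eq:dw} satisfies
\begin{equation}\label{eq:rate}
\Delta(\hat\al,\hat\be)\le \frac{2L^\nu}{\sqrt{\nu!}}
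\qquad\text{and}\qquad
I_s(\hat\al,\hat\be)\le c\Big(\frac{L^4}{\nu}\Big)^s\quad\text{for all }s>0 .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:dw}. \end{proof}

The degree $\nu$ appears only in the analysis. For fixed $C$ and $\rho>\eps(C/4)$, we can take $\nu\asymp n^{1/d}$. On a bounded domain the discrepancy is then $\exp(-\Omega(n^{1/d}\log n))$, in place of the earlier $O(n^{-1/2})$, and the imbalance is $O(n^{-s/d})$.

\textbf{Unweighted test means.} Since $1-\bar{\hat\alpha}\le\sqrt\rho$, we have $I_s(\one,\hat\be)\le\sqrt\rho+I_s(\hat\al,\hat\be)$. Take $\nu\asymp n^{1/(2s+d)}$ and $\rho=\theta(C,2\nu^d)$. If $L$ and $C$ are $n^{o(1)}$ and $\eps(C/4)\le1/n$, a single run of DW-KMM gives
\begin{equation}\label{eq:single}
I_s(\one,\hat\be)\le n^{-s/(2s+d)+o(1)}.
\end{equation}
This covers bounded ratios on bounded domains. It also covers $P=N(0,\mathbf I)$ and $Q=N(x_0,\mathbf I)$, for which $L=O(\sqrt{\log n})$ with high probability and $C=\exp(O(\sqrt{\log n}))$ suffices. Section~\ref{sec:alg} improves \eqref{eq:single} to the optimal rate.

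\subsection{Generalization bounds}

Consider a finite label set $\mathcal Y$, a feature mapping $\Phi(x,y)\in[-1,1]^m$, and $\boldsymbol\tau=\frac1n\sum_i\hat\beta_i\Phi(x_i,y_i)$. Let $\mathcal U$ be the set of label conditionals on the testing instances under which the $\hat\al$-weighted mean of $\Phi$ is within $\lambda$ of $\boldsymbol\tau$ in each component. The minimax risk classifier minimizes the largest expected loss over $\mathcal U$. If $\mathcal U\neq\emptyset$, Theorem~3.1 of \citet{Segovia} gives its minimax risk as
\begin{equation}\label{eq:mrc}
R(\mathcal U)=\inf_{\bm}\ -\boldsymbol\tau^{\mathsf T}\bm+\frac1t\sum_j\varphi(\hat\alpha_j\bm,x_{n+j})+\lambda\|\bm\|_1 .
\end{equation}
For log-loss, $\varphi(\bm,x)=\log\sum_y\exp(\Phi(x,y)^{\mathsf T}\bm)$. For 0-1-loss,
\[
\varphi(\bm,x)=1+\max_{\emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\mathsf T}\bm-1}{|\mathcal C|}.
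\]
Let $S_j(\bm)=\varphi(\bm,x_{n+j})-\Phi^*(x_{n+j})^{\mathsf T}\bm$. The average of the $S_j$ is the objective of a learner that knows the true conditional and uses no weights.

\begin{corollary}\label{cor:mrc}
In the setting of Theorem~\ref{th:dw}, suppose that the components of $\Phi^*$ belong to $\F_s$. Let $\lambda=c(L^4/\nu)^s+2\sqrt{C\log(2m/\delta)/n}$, with $c$ as in \eqref{eq:rate}. With probability at least $1-\delta-2/n$, the expected loss of the minimax risk classifier, averaged over the testing instances, is at most $R(\mathcal U)$, and
\[
R(\mathcal U)\le\inf_{\bm}\Big\{\frac1t\sum_jS_j(\bm)+2\lambda\|\bm\|_1\Big\}+\sqrt\rho\,\log|\mathcal Y| .
\]
\end{corollary}
\begin{proof} See Appendix~\ref{app:dw}. \end{proof}

Thus the minimax risk is a valid upper bound when the weights are learned from data. For $s\ge d/2$, a bounded domain, and fixed $C$ and $\rho>\eps(C/4)$, a value of $\lambda$ of order $n^{-1/2}$ suffices.

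\section{Limits of Conventional Kernel Mean Matching}\label{sec:kmm}

This section shows that the preceding rates are lost without weights on testing samples. The first result concerns Gaussian instances and includes the case of no shift.

\begin{theorem}\label{th:gauss}
Fix $\sigma>0$ and $x_0\in\R^d$. Let $P=N(0,\mathbf I)$, $Q=N(x_0,\mathbf I)$ and $t=n$. For all large $n$, with probability at least $1/3$, every KMM solution, for every $C\ge2$ and $\xi\in[0,1]$, satisfies
\[
I_s(\one,\hat\be)\ge c(\log n)^{-3s}.
\]
Moreover, for any rule that selects $C$ and $\xi$, there is a non-random $f_n\in\F_s$ such that
\[
\Big|\frac1n\sum_i\hat\beta_if_n(x_i)-\E_Qf_n\Big|\ge c(\log n)^{-3(s+d)}
\]
with probability at least $1/6$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:kmm}. \end{proof}

Theorem~\ref{th:gauss} and \eqref{eq:single} concern the same data, kernel and error measure. Together they give the exponential separation.

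One may try to repair KMM by shrinking the bandwidth or by penalizing the weights. A \emph{penalized KMM solution} is a minimizer of $\Delta(\one,\be)^2+\Omega(\be)$, where $\Omega$ is any proper convex function that is invariant under permutations and infinite outside $[0,C]^n$. This includes the constraints in \eqref{eq:dw}, ridge penalties and entropy penalties.

\begin{theorem}\label{th:tuned}
Fix $C\ge1$ and let $t=n$ be large. There are distributions $P,Q$ on $[-1,1]^d$ with $Q\le2P$, and functions $f_1,f_2\in\F_s$, for which the following holds with probability at least $2/25$. For every $\sigma\in(0,1]$ and every $\Omega$, every penalized KMM solution satisfies
\[
\max_{f\in\{f_1,f_2\}}\Big|\frac1n\sum_i\hat\beta_if(x_i)-\E_Qf\Big|\ \ge\ n^{-s/(s+d)}(\log n)^{-c}.
\]
If $\sigma$ is restricted to $[1/\log n,1]$, another such choice of $P,Q,f_1,f_2$ gives the lower bound $(\log n)^{-c}$. Both statements remain true with $Q_t$ in place of $Q$.
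\end{theorem}
\begin{proof} See Appendix~\ref{app:kmm}. \end{proof}

\textbf{Remarks.} The bound is simultaneous in $\sigma$ and $\Omega$, so both may be chosen from the data. No such tuning gives the rate $n^{-1/2}$ when $s<d$. The second statement has a compact domain and a bounded ratio. Hence the logarithmic bound of \citet{Yu} is tight, up to its exponent, under their own assumptions.

\textbf{Mechanism.} The optimal weights are ordered like the values of the residual $g=\int K\,d\zeta$. One unmatched testing instance keeps $g$ from being extremely small. Since $g$ is analytic, this limits how often it can oscillate, as in the study of nodal sets \citep{Donnelly}. The weights then cannot follow structure at scales much finer than the bandwidth.

\section{Adaptive Algorithm}\label{sec:alg}

This section removes the trade-off between discarded mass and imbalance. The algorithm balances half of the testing mass, then half of what remains, and so on. Later portions are balanced less accurately, but they also weigh less. Again $\sigma=1$.

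\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1} (iterated DW-KMM).

\textbf{Input:} training and testing instances. \textbf{Output:} weights $\hat\be$.

Set $\av=\one$ and $\hat\be=\mathbf 0$. For $r=1,\dots,\lceil\log_2n\rceil$, with $\pi_r=2^{-r}$:
\begin{enumerate}
\item For each integer $\nu\ge1$ with $2\nu^d\le n$, minimize $\Delta(\al,\be)$ subject to
\[
\mathbf 0\preceq\al\preceq\av,\quad \mathbf 0\preceq\be\preceq C_{r,\nu}\one,\quad\bar\alpha=\bar\beta=\pi_r,
\qquad\text{where } C_{r,\nu}=\frac{\pi_rn}{36\,G(2\nu^d)}.
\]
Accept $\nu$ if the problem is feasible with value at most $2\pi_rL^\nu/\sqrt{\nu!}$.
\item If no $\nu$ is accepted, stop. Otherwise take a solution for the largest accepted $\nu$, and set $\av\leftarrow\av-\al$ and $\hat\be\leftarrow\hat\be+\be$.
\end{enumerate}}}
\medskip

For an estimate $\hat\tau$ of the test mean of $f$, define the conditional worst-case error
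\[
\mathrm{Err}_s=\sup\ \E\big\{|\hat\tau-\E_{Q_t}f^*|\ \big|\ x_1,\dots,x_{n+t}\big\}.
\]
The supremum is over label conditionals and functions $|f|\le1$ with $f^*\in\F_s$. For a given $f$, replacing $Q_t$ by $Q$ adds at most $t^{-1/2}$ in expectation.

Let $C_r$ be the smallest $C\ge1$ with $\eps(C)\le\pi_r/4$, and set
\[
N_r=\frac{n}{2^rC_r\log(2e\,2^rC_r)},
\]
with $N_r=0$ if there is no such $C$. This is the effective number of training samples for the $r$-th portion.

\begin{theorem}\label{th:adapt}
Let $P,Q$ be arbitrary, and let $\hat\tau=\frac1n\sum_i\hat\beta_if(x_i,y_i)$ with the weights of Algorithm~1. With probability at least $1-2\lceil\log_2n\rceil/n$, for all $s>0$,
\[
\mathrm{Err}_s\le c\sum_{r=1}^{\lceil\log_2n\rceil}2^{-r}\Big(L^{4s}(1+N_r)^{-s/d}+(1+N_r)^{-1/2}\Big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

\begin{corollary}\label{cor:opt}
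Fix $A\ge1$ and $\gamma>0$. Put $u=\min(1/2,s/d)$ and $b=\gamma/(1+\gamma)$. Consider all $P,Q$ on $[-1,1]^d$ such that $\eps(C)\le AC^{-\gamma}$ for $C\ge1$. With the probability in Theorem~\ref{th:adapt}, Algorithm~1 satisfies
\[
\mathrm{Err}_s\le\begin{cases}c\,n^{-u}&\text{if }u<b,\\ c\,n^{-b}\log^2n&\text{if }u\ge b.\end{cases}
\]
Conversely, for large $n$ there is such a pair for which, with probability at least $c$, every estimate has $\mathrm{Err}_s\ge c\,n^{-\min(u,b)}$. The lower bound $c\,n^{-u}$ holds already with $P=Q$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

\textbf{Relation with conventional KMM.} For bounded ratios, including those in Theorem~\ref{th:tuned}, the error is $O(n^{-1/2}+n^{-s/d})$. For the Gaussian pair in Theorem~\ref{th:gauss}, $\eps(C)$ decays faster than every power of $C$. Theorem~\ref{th:adapt} then gives $O(n^{-1/2})$ whenever $s>d/2$. If $Q$ has singular mass $\eps(\infty)>0$, the terms with $N_r=0$ contribute $O(\eps(\infty))$ on a bounded domain.

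\textbf{Hyperparameters and complexity.} Algorithm~1 uses neither $s$ nor any bound on the ratio. It solves $O(n^{1/d}\log n)$ convex quadratic problems. These, like \eqref{eq:dw} in Theorem~\ref{th:dw}, must be solved to an accuracy of order $n^{1/d}\log n$ bits, which can exceed standard floating point. Alternatively, the minimization can be replaced by the linear constraint that the weights balance $V_\nu$, written in any convenient basis. The proofs apply unchanged.

\section{Conclusion}

With a fixed Gaussian kernel, weights on testing samples change the rate of kernel mean matching from logarithmic to polynomial, and iterating them gives the optimal conditional rate. The reason is that two sets of weights can balance any moderate number of features exactly, while one set cannot. The lower bounds for KMM are asymptotic in fixed dimension and do not cover kernels of finite smoothness. The optimality statement concerns the error conditional on the instances.

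\appendix

\section{Known results used in the proofs}

\textbf{(F1) Relative deviations} \citep[Theorem~5.1]{BBL}. Let $\mu_N$ be the empirical distribution of $N$ i.i.d.\ points from $\mu$. Consider a class of sets with at most $S$ traces on any $2N$ points. For $v>0$, each of the statements
\[
\mu(E)\le2\mu_N(E)+\frac{4(\log S+v)}N\ \ \forall E,\qquad
\mu_N(E)\le2\mu(E)+\frac{4(\log S+v)}N\ \ \forall E
\]
fails with probability at most $4e^{-v}$. This form follows from the cited one by $2\sqrt{ab}\le a/2+2b$. The sets $\{g>0\}$, for $g$ in a space of dimension at most $m\le N$, have VC dimension at most $m$, so that $S\le(2eN/m)^m$.

\textbf{(F2) Jackson's theorem} \citep{Timan}. For $f\in\F_s$, $L\ge1$ and $j\ge1$, some polynomial of degree at most $j$ is within $c(L/j)^s$ of $f$ on $[-L,L]^d$.

\textbf{(F3) Inequalities of V.~Markov and Chebyshev} \citep{Rivlin}. If a univariate polynomial $p$ of degree at most $\nu$ is bounded by $1$ on $[-1,1]$, then $|p^{(i)}(0)|\le\nu^i$, and $|p(x)|\le(2|x|)^\nu$ for $|x|\ge1$.

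\textbf{(F4) Remez inequality} \citep{BG}. If $W\subset\R^d$ is a cube, $E\subset W$ has positive volume, and $p$ has degree at most $\nu$, then $\sup_W|p|\le(4d\operatorname{vol}W/\operatorname{vol}E)^\nu\sup_E|p|$.

\textbf{(F5) Tubes} \citep{Wongkew}. If $p\not\equiv0$ has degree at most $\nu$ and $\nu h\le1$, the points of a unit cube within distance $h$ of $\{p=0\}$ have volume at most $c\nu h$.

\textbf{(F6) Gaussian features} \citep{SHS}. For $\sigma=1$, the functions $e^{-|x|^2/2}x^\kappa/\sqrt{\kappa!}$, indexed by multi-indices $\kappa$, form an orthonormal basis of $\Hk$.

We also use the standard bump construction. Rescale a fixed smooth function, supported in the interior of the unit cube, to cubes of side $h\le1$ with disjoint interiors. Any combination of these copies with coefficients bounded by $ch^s$ belongs to $\F_s$.

\section{Proofs for Section~\ref{sec:dw}}\label{app:dw}

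\begin{proof}[\textbf{Proof of Theorem~\ref{th:exact}}]
Maximize $\bar\alpha$ over the weights with $\mathbf 0\preceq\al\preceq\av$ and $\mathbf 0\preceq\be\preceq C\one$ that balance $V$. Zero weights are feasible, so linear programming duality gives the value
\[
\min_{g\in V}\ \frac1t\sum_ja_j\big(1-g(x_{n+j})\big)_++\frac Cn\sum_ig(x_i)_+ .
\]
Write $[g]=\min(g_+,1)$. The difference between $\bar a$ and this value is
\begin{align}
\max_{g\in V}\Big\{\frac1t\sum_ja_j\min(g(x_{n+j}),1)-C\,\E_{P_n}g_+\Big\}
&\le\sup_{g\in V}\big\{\E_{Q_t}[g]-C\,\E_{P_n}[g]\big\}\notag\\
&\le\sup_{E}\{Q_t(E)-CP_n(E)\},\label{eq:sets}
\end{align}
where $E$ ranges over the sets $\{g>0\}$ with $g\in V$. The last step uses $[g]=\int_0^1 1\{g>v\}\,dv$ and $1\in V$. The bound does not depend on $\av$.

Put $\eps=\eps(C/4)$ and $G=G(m)$. Mark each testing instance $x$ independently with probability $\min(1,Cp(x)/(4q(x)))$. An instance is unmarked with probability $\eps$. It is marked and in $E$ with probability at most $CP(E)/4$.

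Apply (F1) with $v=G$ to the training instances and to the pairs (testing instance, mark). Since $m\log(2et/m)/t\le G/n$, the fraction of testing instances that are marked and in $E$ is, for all $E$, at most
\[
\frac C2P(E)+\frac{8G}n\le CP_n(E)+\frac{(4C+8)G}{n}\le CP_n(E)+\frac{6CG}n .
\]
By Bernstein's inequality, the unmarked fraction is at most $\eps+\sqrt{2\eps G/n}+G/n$, except with probability $e^{-G}$. Hence \eqref{eq:sets} is at most $\theta(C,m)$. The total failure probability is at most $9e^{-G}\le9/(2en)\le2/n$.
\end{proof}

The next lemma converts exact balance into a small discrepancy, and a small discrepancy into a small imbalance.

\begin{lemma}\label{lem:transfer}
Let $\sigma=1$, $\nu\ge1$, and let $\al,\be$ be nonnegative with $\bar\alpha+\bar\beta\le M$.
\begin{enumerate}
\item[(i)] If the weights balance $V_\nu$, then $\Delta\le ML^\nu/\sqrt{\nu!}$.
\item[(ii)] If $\Delta\le ML^\nu/\sqrt{\nu!}$, then $I_s\le cM(L^4/\nu)^s$ for every $s>0$.
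\end{enumerate}
\end{lemma}

\begin{proof}
We use the inequality $e^{-v}\sum_{i\ge j}v^i/i!\le v^j/j!$ for $v\ge0$.

(i) In the basis (F6), the coordinates of $\int K\,d\zeta$ of degree less than $\nu$ vanish. The remaining coordinates of $K(x)$ have squared norm $e^{-|x|^2}\sum_{i\ge\nu}|x|^{2i}/i!\le L^{2\nu}/\nu!$. The triangle inequality gives the claim.

(ii) If $\nu<100L^4$, the bound $I_s\le M$ suffices. Otherwise let $j=\lfloor\nu/24\rfloor\ge eL^2$. For $f\in\F_s$, take the polynomial $p$ from (F2), which is bounded by $c$ on $[-L,L]^d$. Define
\[
\tilde p(x)=p(x)\sum_{i<j}\frac{(|x|^2/2)^i}{i!},\qquad g(x)=e^{-|x|^2/2}\tilde p(x).
\]
For $|x|\le L$ we have $|g(x)-p(x)|\le c(L^2/2)^j/j!\le c2^{-j}$.

The polynomial $\tilde p$ has degree at most $3j$ and is bounded by $c$ on $[-1,1]^d$. Applying (F3) in each variable, its coefficients satisfy $|\tilde p_\kappa|\le c(3j)^{3j}/\kappa!$. By (F6),
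\[
\|g\|_\Hk^2=\sum_\kappa\kappa!\,\tilde p_\kappa^2\le c(3j)^{6j},\qquad\text{so}\qquad\|g\|_\Hk\le c\nu^{\nu/8}.
\]
Also $L^\nu/\sqrt{\nu!}\le(eL^2/\nu)^{\nu/2}\le\nu^{-\nu/4}$. Therefore
\[
\Big|\int f\,d\zeta\Big|\le M\sup_{|x|\le L}|f-g|+\|g\|_\Hk\Delta
\le cM\big((L/j)^s+2^{-j}+\nu^{-\nu/8}\big)\le cM(L/\nu)^s.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:dw}}]
Theorem~\ref{th:exact} with $V=V_\nu$ and $\av=\one$ gives weights with $\bar\alpha=\bar\beta\le1$ and $|\al-\one|^2\le t(1-\bar\alpha)\le\rho t$. They are feasible for \eqref{eq:dw}, so Lemma~\ref{lem:transfer}(i) with $M=2$ bounds the optimal discrepancy. Every solution has total mass at most $3$, and Lemma~\ref{lem:transfer}(ii) with $M=3$ bounds its imbalance.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:mrc}}]
The weights depend only on the instances, and $\sum_i(\hat\beta_i/n)^2\le2C/n$. Hoeffding's inequality, conditionally on the instances, and Theorem~\ref{th:dw} give
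\[
\Big\|\boldsymbol\tau-\frac1t\sum_j\hat\alpha_j\Phi^*(x_{n+j})\Big\|_\infty\le\lambda
\]
with the stated probability. The true conditional then belongs to $\mathcal U$, which proves the first claim.

By \eqref{eq:mrc}, $R(\mathcal U)\le\frac1t\sum_jS_j(\hat\alpha_j\bm)+2\lambda\|\bm\|_1$ for every $\bm$. Each $S_j$ is convex and has $S_j(\mathbf 0)\le\log|\mathcal Y|$. It is nonnegative because $\varphi(\bm,x)\ge\max_y\Phi(x,y)^{\mathsf T}\bm$. Hence $S_j(\hat\alpha_j\bm)\le S_j(\bm)+(1-\hat\alpha_j)\log|\mathcal Y|$. Average over $j$ and use $1-\bar{\hat\alpha}\le\sqrt\rho$.
\end{proof}

\section{Proofs for Section~\ref{sec:kmm}}\label{app:kmm}

Here $t=n$. The residual of a solution $\hat\be$ is the function
\[
g(x)=\frac1n\sum_jk(x,x_{n+j})-\frac1n\sum_i\hat\beta_ik(x,x_i),
\]
which satisfies $\|g\|_\Hk\le1+\bar{\hat\beta}$. The oscillation of $g$ on a set is its supremum minus its infimum there.

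\begin{lemma}\label{lem:mono}
For a penalized KMM solution, $\hat\beta_i>\hat\beta_j$ implies $g(x_i)\ge g(x_j)$. For a conventional KMM solution, there is a level $z$ such that $\hat\beta_i=C$ if $g(x_i)>z$, and $\hat\beta_i=0$ if $g(x_i)<z$.
\end{lemma}

\begin{proof}
Move a small amount of weight from $i$ to $j$. The derivative of $\Delta^2$ in this direction is $\frac2n(g(x_i)-g(x_j))$. If $\hat\beta_i>\hat\beta_j$, the new vector is a convex combination of $\hat\be$ and a permutation of it. Then $\Omega$ does not increase, so the derivative is nonnegative.

For conventional KMM, the move is feasible whenever $\hat\beta_i>0$ and $\hat\beta_j<C$. Any real $z$ between $\max\{g(x_j):\hat\beta_j<C\}$ and $\min\{g(x_i):\hat\beta_i>0\}$ therefore works.
\end{proof}

\begin{lemma}\label{lem:level}
Let $g\in\Hk$ have oscillation at least $e^{-\nu}\|g\|_\Hk>0$ on the ball $\{|x|\le\Lambda\sigma\}$, where $\nu\ge1$ is an integer. Let $W=[-a,a]^d$ lie in this ball, and divide it into $J^d$ equal closed cubes. For every $z\in\R$, the fraction of these cubes on which $g$ takes the value $z$ is at most $c(\Lambda/\sqrt\nu+\nu/J)$, where $c$ depends only on $d$.
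\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$ and $\|g\|_\Hk=1$. We may assume that $\omega:=8e^2\sqrt d\,\Lambda/\sqrt\nu<1$ and $J\ge2\nu\sqrt d$, since otherwise the claim is trivial.

By the reproducing property, directional derivatives of $g$ of order $\nu$ are bounded by $\sqrt{(2\nu-1)!!}\le\nu^{\nu/2}$. Let $p$ be the Taylor polynomial of $g-z$ at the origin, of degree $\nu-1$. Then
\[
|g(x)-z-p(x)|\le(e|x|/\sqrt\nu)^\nu .
\]
On the ball, this error is at most $e^{-\nu}/4$, while $|g-z|\ge e^{-\nu}/2$ somewhere. So $|p|\ge e^{-\nu}/4$ at some point of the ball. Applying (F3) on the line through this point and the origin gives
\[
\sup_W|p|\ge\Big(\frac a{2\Lambda}\Big)^\nu\frac{e^{-\nu}}4\ge\Big(\frac a{8e\Lambda}\Big)^\nu .
\]
On $W$ the Taylor error is at most $\eta=(ea\sqrt d/\sqrt\nu)^\nu\le\omega^\nu\sup_W|p|$. Thus $\{g=z\}\cap W$ is contained in $E=\{x\in W:|p(x)|\le\eta\}$. By (F4), $\operatorname{vol}E\le4d\omega\operatorname{vol}W$.

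A small cube that meets $E$ either lies in $E$ or meets the zero set of $p^2-\eta^2$. The first kind forms a fraction at most $4d\omega$. The polynomial $p^2-\eta^2$ is nonzero because $\omega<1$. By (F5), the second kind forms a fraction at most $c\nu/J$.
\end{proof}

\begin{lemma}\label{lem:far}
Suppose that all instances have norm at most $R$, and that $\bar{\hat\beta}\le M$ with $M\ge1$. Suppose also that a unit vector $\mathbf e$ and a testing instance $x'$ satisfy $\mathbf e\cdot x'\ge\max_{i\le n}\mathbf e\cdot x_i+\omega$, with $\omega>0$. If
\[
T\ge\max\Big\{10R,\ 10\sigma\sqrt{\log(2Mn)},\ \frac{R^2+2\sigma^2\log(2Mn)}{2\omega}\Big\},
\]
then the residual has oscillation at least $e^{-T^2/\sigma^2}\|g\|_\Hk>0$ on $\{|x|\le3T\}$.
\end{lemma}

\begin{proof}
For $i\le n$,
\[
|T\mathbf e-x_i|^2-|T\mathbf e-x'|^2\ge2T\omega-R^2\ge2\sigma^2\log(2Mn).
\]
So $k(T\mathbf e,x_i)\le k(T\mathbf e,x')/(2Mn)$. Write $v=T^2/\sigma^2\ge100\log(2Mn)$. Then
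\[
g(T\mathbf e)\ge\frac{k(T\mathbf e,x')}{2n}\ge e^{-0.62v},\qquad
|g(3T\mathbf e)|\le2Me^{-2.9^2v/2}\le e^{-4v}.
\]
Since $\|g\|_\Hk\le2M\le e^{0.01v}$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:gauss}}]
Let $\ell=\log n$, and take a unit vector $\mathbf e$ with $\mathbf e\cdot x_0\ge0$. The maximum of $n$ standard Gaussians, centred and multiplied by $\sqrt{2\ell}$, converges to the Gumbel law. Hence, for a small constant $c$ and large $n$, the gap condition of Lemma~\ref{lem:far} holds with $\omega=c/\sqrt\ell$ with probability at least $2/5$. With probability tending to one, all instances have norm at most $2\sqrt\ell$. On these events, Lemma~\ref{lem:far} applies to every KMM solution with $M=2$ and a non-random $T\asymp\ell^{3/2}$.

The ratio $q/p$ is continuous, positive, and at most $1$ at the origin. Fix a cube $W$ centred there on which it lies in $[w_0,3/2]$, for some $w_0>0$. Apply Lemma~\ref{lem:level} with $\Lambda=3T/\sigma$, $\nu=\lceil A\Lambda^2\rceil$ and $J=\lceil A\nu\rceil\asymp\ell^3$, for a large constant $A$. Then $g$ avoids the level $z$ of Lemma~\ref{lem:mono} on at least half of the small cubes. Call those cubes uncut. On an uncut cube, the weights are either all $0$ or all $C$.

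Let $h\asymp\ell^{-3}$ be the side of the small cubes. For each such cube $U$, let $f_U\ge0$ be a bump of height $ch^s$ supported in it, so that $\E_Pf_U\asymp h^{s+d}$. There are polylogarithmically many cubes. By Chebyshev's inequality and a union bound, the ratios $\E_{P_n}f_U/\E_Pf_U$ and $\E_{Q_t}f_U/\E_Qf_U$ are all $1+o(1)$ with probability tending to one. The events listed so far hold together with probability at least $1/3$.

For uncut $U$, the average $\frac1n\sum_i\hat\beta_if_U(x_i)$ is either $0$ or at least $2\E_{P_n}f_U$. But $w_0\E_Pf_U\le\E_Qf_U\le\frac32\E_Pf_U$. The average therefore differs from both $\E_Qf_U$ and $\E_{Q_t}f_U$ by at least $ch^{s+d}$. Adding the bumps of the uncut cubes with the signs of their errors gives $I_s\ge cJ^dh^{s+d}\ge c\ell^{-3s}$.

For a given selection rule, averaging over $U$ shows that some non-random cube is uncut, with all the events above holding, with probability at least $1/6$. Its bump is $f_n$.
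\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:tuned}}]
Let $\mathbf e$ be the first coordinate vector, and set
\[
\ell=\lceil\log n\rceil,\quad a=n^{-1/(s+d)},\quad\nu=\ell^{18},\quad J=\ell^{19},\quad
\pi=\frac{1}{n\ell(\ell a)^d}=n^{-s/(s+d)}\ell^{-d-1}.
\]

\emph{Construction.} The distributions have three parts.
\begin{itemize}
\item \emph{Tail.} On the segment $\{v\mathbf e:2a\le v\le1\}$, both $P$ and $Q$ equal $(\ell/n)\,dv/v$. This part has mass at most $\ell^2/n$.
\item \emph{Boxes.} Let $B_+=[-1,-\frac78]\times[0,1]^{d-1}$ and $B_-=[-\frac58,-\frac12]\times[0,1]^{d-1}$. The distribution $P$ puts mass $\pi$ uniformly on each box. The distribution $Q$ puts mass $2\pi$ uniformly on $B_+$ and none on $B_-$.
\item \emph{Core.} The remaining mass $1-o(1)$ of $P$ is uniform on $W=[-a,a]^d$. Divide $W$ into $J^d$ cubes of side $h=2a/J$. On each, let $\psi$ be a rescaled copy of a fixed nonzero smooth bump with integral zero and absolute value at most $1$. Set $\psi=0$ elsewhere, and $Q=(1+\psi)P$ on $W$.
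\end{itemize}
Then $Q\le2P$. Let $f_1=ch^s\psi$. Let $f_2\in\F_s$ equal $\pm c$ on $B_\pm$ and vanish where $\mathbf e\cdot x\ge-1/4$. We have
\[
\E_Qf_1\ge ch^s\ge c\,n^{-s/(s+d)}\ell^{-19s},\qquad \E_Qf_2\ge c\pi .
\]
For both functions, $\E_{Q_t}f/\E_Qf\to1$ in probability.

Let $\mathcal E$ be the event that no training instance has first coordinate above $1-2/\ell$, and some testing instance has first coordinate above $1-1/\ell$. Its probability tends to $e^{-2}(1-e^{-1})>2/25$. All other events below have probability tending to one and do not depend on $\sigma$ or $\Omega$. It suffices to show that, on these events, the weighted average of $f_1$ is $o(h^s)$ or that of $f_2$ is $o(\pi)$.

\emph{Small bandwidths: $\sigma\le a$.} Call a training instance in a box isolated if no other instance lies within distance $\ell a$ of it. Each one fails to be isolated with probability at most $cn\pi(\ell a)^d=c/\ell$. Since $n\pi\to\infty$, each box contains $(1+o(1))n\pi$ training instances, all but $o(n\pi)$ of them isolated.

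At an isolated instance, $|g(x_i)+\hat\beta_i/n|\le(1+C)e^{-\ell^2/2}$. By Lemma~\ref{lem:mono}, the weights of any two isolated instances differ by at most $2n(1+C)e^{-\ell^2/2}=o(1)$. The contributions of the two boxes therefore cancel to first order, and $\frac1n\sum_i\hat\beta_if_2(x_i)=o(\pi)$.

\emph{Intermediate bandwidths: $a<\sigma\le\ell^{-5}/4$.} With probability tending to one, the tail contains at most $\ell^3$ training instances. Condition on the training sample, and let $\tau\in[a,\ell^{-5}/2]$ be a power of two. From $[\ell^5\tau,2\ell^5\tau]\mathbf e$, remove the points within $\ell\tau$ of a training instance. Only tail instances cause removals, so the removed length is at most $2\ell^4\tau$. What remains has $Q$-mass at least $\ell/(3n)$, and contains a testing instance $x'$ with probability at least $1-e^{-\ell/3}$. A union bound covers the $O(\ell)$ values of $\tau$.

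Given $\sigma$, choose $\tau$ with $\sigma\le\tau<2\sigma$. The point $-2\ell\tau\mathbf e$ is at distance at least $\ell\tau$ from all instances. Hence
\[
g(x')\ge\frac1n-Ce^{-\ell^2/2},\qquad|g(-2\ell\tau\mathbf e)|\le(1+C)e^{-\ell^2/2}.
\]
The oscillation of $g$ on $\{|x|\le4\ell^5\sigma\}$ is thus at least $1/(2n)\ge e^{-\nu}\|g\|_\Hk$. This ball contains $W$, so Lemma~\ref{lem:level} applies with $\Lambda=4\ell^5$.

\emph{Large bandwidths: $\ell^{-5}/4<\sigma\le1$.} On $\mathcal E$, Lemma~\ref{lem:far} applies with $R=\sqrt d$, $\omega=1/\ell$, $M=C$ and $T=\ell^3$. Since $T^2/\sigma^2\le\nu$, Lemma~\ref{lem:level} applies with $\Lambda=3T/\sigma\le12\ell^8$.

\emph{Conclusion for $\sigma>a$.} In both cases, every level set of $g$ meets a fraction $O(1/\ell)$ of the cubes $U$ in the core. Since $J^d$ is polylogarithmic, with probability tending to one,
\[
\sum_U|\E_{P_n}\psi1_U|+\sum_U|P_n(U)-P(U)|=o(1).
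\]
Fix $v\in[0,C]$. By Lemma~\ref{lem:mono}, there is a level $z$ such that $\{i:\hat\beta_i>v\}$ contains every $i$ with $g(x_i)>z$ and no $i$ with $g(x_i)<z$. It therefore contains all or none of the training instances in each cube on which $g$ avoids $z$. Consequently,
\[
\Big|\frac1n\sum_i1\{\hat\beta_i>v\}\psi(x_i)\Big|\le O(1/\ell)+o(1),
\]
uniformly in $v$. Integrating over $v\in[0,C]$ gives $\frac1n\sum_i\hat\beta_if_1(x_i)=o(h^s)$.

\emph{Second statement.} Take $a=1/8$, omit the boxes, and set $f_2=f_1$. Only the argument for large bandwidths is needed, and the error is at least $ch^s\ge c\ell^{-19s}$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:adapt}}]
Let $n_r=\pi_rn/C_r$, with $n_r=0$ if $C_r$ does not exist. Let $\nu_r^*$ be the largest $\nu\ge1$ such that $2\nu^d\le n$ and $144\,G(2\nu^d)\le n_r$, or $0$ if there is none.

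If $n_r>0$, write $v=\log(2en/n_r)>1$, so that $N_r=n_r/v$. The function $G$ is increasing on $(0,n]$. For a small absolute constant $c_0$,
\[
G(c_0N_r)=\frac{c_0n_r}{v}\big(v+\log(v/c_0)\big)\le \frac{n_r}{144}.
\]
Hence, in all cases,
\begin{equation}\label{eq:nu}
2(\nu_r^*+1)^d>c_0N_r .
\end{equation}

For each $r$ with $\nu_r^*\ge1$, apply Theorem~\ref{th:exact} to $V_{\nu_r^*}$ with $m=2(\nu_r^*)^d$ and the non-random bound $C=C_{r,\nu_r^*}\ge4C_r$. Here $\eps(C/4)\le\pi_r/4$ and $CG(m)/n=\pi_r/36$, so $\theta(C,m)\le\pi_r$. We work on the intersection of these events, which has the stated probability.

At the start of step $r$ we have $\bar a=2\pi_r$. Theorem~\ref{th:exact} is uniform in $\av$, so it gives weights of mass at least $\pi_r$ that balance $V_{\nu_r^*}$. Scale them down to mass $\pi_r$. By Lemma~\ref{lem:transfer}(i), the degree $\nu_r^*$ is accepted. Together with \eqref{eq:nu}, this has two consequences.
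\begin{itemize}
\item If step $r$ is completed, its degree satisfies $\nu_r\ge\max(1,\nu_r^*)$, and so $\nu_r^d\ge c(1+N_r)$.
\item If the algorithm stops at step $r$, then $\nu_r^*=0$ and $N_r<2/c_0$.
\end{itemize}

Let $\al_r,\be_r$ be the weights of a completed step. Lemma~\ref{lem:transfer}(ii) gives $I_s(\al_r,\be_r)\le c\pi_r(L^4/\nu_r)^s$. Given the instances, the label noise $\frac1n\sum_i\beta_{r,i}(f(x_i,y_i)-f^*(x_i))$ has mean zero and variance at most
\[
\frac{|\be_r|^2}{n^2}\le\frac{C_{r,\nu_r}\pi_r}n=\frac{\pi_r^2}{36\,G(2\nu_r^d)}\le\pi_r^2\nu_r^{-d}.
\]
The bias and noise of step $r$ are thus bounded by the $r$-th term in the theorem.

Finally, $\one=\av+\sum_r\al_r$ at termination, and the unmatched part contributes at most $\bar a$. If the algorithm stops at step $r$, then $\bar a=2\pi_r\le c\pi_r(1+N_r)^{-1/2}$. If all steps are completed, then $\bar a\le1/n\le c(1+N_1)^{-1/2}$. Summing the contributions proves the claim.
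\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:opt}}]
The tail condition gives $C_r\le c2^{r/\gamma}$, so $N_r\ge cn2^{-r/b}/r$. Let $u'=\min(u,b)$. Theorem~\ref{th:adapt} yields
\[
\mathrm{Err}_s\le c\,n^{-u'}\sum_{r\le\lceil\log_2n\rceil}r^{u'}2^{-r(1-u'/b)}.
\]
The sum is bounded if $u<b$, and is $O(\log^2n)$ otherwise.

For the lower bounds, take $f(x,y)=y\in\{-1,1\}$. We use three standard two-point arguments.

First, let $P=Q$ be a point mass. The constant regression functions $\pm c/\sqrt n$ give label distributions at total variation distance at most $1/2$. So $\mathrm{Err}_s\ge cn^{-1/2}$.

For the other two, note that if $f^*\in\F_s$ vanishes at all training instances, then $f^*$ and $-f^*$ give the same label distribution. So $\mathrm{Err}_s\ge|\E_{Q_t}f^*|$.

Second, let $P=Q$ be uniform on $[0,1]^d$, and divide this cube into $\lceil(2n)^{1/d}\rceil^d$ equal cubes. At least half contain no training instance. The sum $f^*$ of nonnegative bumps on these cubes has height and $Q$-mean both of order $n^{-s/d}$. Hence $\E_{Q_t}f^*\ge cn^{-s/d}$ with probability at least $c$.

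Third, let $P$ and $Q$ be supported on $\{0,\mathbf e\}$, with $P(\{\mathbf e\})=1/n$ and $Q(\{\mathbf e\})=n^{-b}$. For $C\ge1$ we have $\eps(C)=(n^{-b}-C/n)_+\le C^{-\gamma}$. With probability at least $c$, no training instance equals $\mathbf e$ and $Q_t(\{\mathbf e\})\ge n^{-b}/2$. A bump of constant height at $\mathbf e$ gives $\mathrm{Err}_s\ge cn^{-b}$.
\end{proof}

\end{document}
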